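# Approximating Every Graph by a Signed Block Model with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for overlapping community detection usually assume that the input has a special form, for example that every community has a member of its own. We ask how much of an arbitrary graph can be explained by a small number of overlapping communities.

We prove that every simple graph with $n$ vertices and minimum degree $d\ge1$ is a $(1\pm\gamma)$ spectral approximation of a degree-corrected overlapping block model. The model has $O(n/(\gamma^2d))$ communities, and every vertex has $O(1/\gamma^2)$ weighted memberships. All degrees are matched exactly, and all cuts up to a factor $1\pm\gamma$. The communities can be ordinary sets if their number is multiplied by $O(\log(1/\gamma))$. They need not be dense, and their interaction coefficients may be negative.

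Both bounds are optimal up to constant factors in the worst case, and neither overlap nor negative coefficients can be avoided. The construction is deterministic and takes polynomially many arithmetic operations. A randomized version finds the memberships in near-linear time for fixed $\gamma$, using $O(\log^2n)$ times as many communities.

## 1 Introduction

A standard way to summarize a network is to name its communities and describe how they interact. For dense graphs, the weak regularity lemma [9] says that such a summary always exists: a bounded number of disjoint blocks accounts for every cut, up to a small additive error. Regularity lemmas for sparse graphs usually assume that the edges are not concentrated in small sets [5, 16]. This excludes networks with many small dense subgraphs, which are the ones of interest in graph mining.

Basu and Seshadhri [3] argue that these networks call for overlapping summaries. They grow sets from the neighborhoods of seed vertices, in order to recover triangle-rich subgraphs called *triadic cohorts*. Their guarantee concerns cohorts with a *sole* member, a vertex whose edges have few triangles outside the cohort. It gives no bound on the overlap of the output and does not describe the rest of the graph. Other analyses assume pure nodes [24], or assume that each vertex lies in few communities [2].

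The rook's graph shows what overlap can achieve. Its vertices are the cells of a $q\times q$ board, and two cells are adjacent if they share a row or a column. It is described by $2q$ communities, with two memberships per vertex. We will see that any accurate description by disjoint blocks needs $q^2/2$ blocks. This suggests the following question.

*Does every graph have an accurate description in which the number of communities is about $n$ divided by the degree, and every vertex belongs to a constant number of them?*

### 1.1 Our Contributions

We answer the question positively, with accuracy measured as in spectral sparsification. The number of communities is governed by $\tau$, the sum of the squared eigenvalues of the random walk matrix. A simple graph of minimum degree $d$ has $\tau\le n/d$.

- *An overlapping regularity lemma for all graphs:* Every weighted graph has a $(1\pm\gamma)$-accurate model with $O(\tau/\gamma^2)$ communities and $O(1/\gamma^2)$ memberships at every vertex (Theorem 2.2). The overlap does not depend on $n$ or on the degrees.

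- *The value of overlap:* With at most $r$ memberships per vertex, $(\tau/\gamma)^{O(1+1/(\gamma^2r))}$ communities suffice. For small $\gamma$ and large $\tau$, this exponent is optimal up to a constant factor (Theorem 2.3). In particular, a number of communities linear in $\tau$ requires overlap $\Omega(1/\gamma^2)$.

- *Dense subgraphs and triangles:* One model gives the density of every $\varepsilon$-triadic cohort up to a factor $1\pm\gamma/\varepsilon$, whether or not the cohort has a sole member. In regular graphs it also reproduces the local clustering coefficients with average error $O(\gamma)$ (Corollary 2.4).

- *Algorithms:* The construction is deterministic. On simple graphs, a randomized version takes near-linear time for fixed $\gamma$. It keeps the overlap bound and uses $O(\log^2n)$ times as many communities (Theorem 3.5).

The model is a linear description of the graph. It is not a list of dense subgraphs, and its entries may be negative. Negative coefficients are unavoidable: nonnegative models can require $\tau^{\Omega(1/\gamma)}$ communities, whatever their overlap.

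### 1.2 Related Work

Gupta, Roughgarden and Seshadhri [11] showed that a triangle-dense graph has disjoint dense subgraphs containing a constant fraction of its triangles. The cohorts of [3] continue this line with overlap. Our models have the algebraic form of mixed-membership block models [1, 24], and sparse vertex-to-seed matrices appear in anchor graphs [14]. Seshadhri et al. [19] proved that dot-product embeddings need nearly linear dimension to produce many triangles among low-degree vertices. Our dimension is also large for sparse graphs, but each vertex uses only a constant number of coordinates.

The closest regularity lemma is that of Oveis Gharan and Trevisan [17]. It approximates a graph by $O(\tau/\gamma^2)$ cut matrices, and it needs only the contribution of the large eigenvalues to $\tau$. Its error on a cut is $\gamma$ times the total volume, and a vertex may lie in all the sets used.

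Column selection [6] gives additive spectral error using $O(\tau/\gamma^2)$ neighborhoods. For regular graphs this already gives *average* overlap $O(1/\gamma^2)$. We bound the overlap at every vertex, for every degree sequence, and make the error relative. Relative error matters for communities, since an error proportional to the volume of a set can be much larger than its cut.

Spectral sparsifiers [4, 20] have relative error, but they keep all $n$ vertices and provide no blocks. Contraction to about $n/d$ vertices preserves the nontrivial minimum cuts of a simple graph [10, 12]. Spectral coarsening [15] gives guarantees on a chosen subspace.

Our two linear-algebraic lemmas use the barrier method of Batson, Spielman and Srivastava [4]. Lemma 2.5 is a variant of results in [6, 8], proved in the style of Lee and Sun [13]. Replacing a mean by an average of a few samples is Maurey's empirical method. Improving an interpolation operator by one step of the walk is the idea behind smoothed aggregation [22]. The lower bound for nonnegative models is a common-information argument in the sense of Wyner [23].

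## 2 The problem setup

A weighted graph on a set $V$ of $n$ vertices is a symmetric nonnegative matrix $A$ with positive degrees $d_v=\sum_uA_{uv}$. Loops are allowed. Let $D=\operatorname{diag}(d_v)$, $L=D-A$ and $P=D^{-1}A$. For functions on $V$ we use
$$\langle f,g\rangle=\sum_vd_vf(v)g(v),\qquad \mathcal E(f)=f^{\mathsf T}Lf=\langle f,(I-P)f\rangle .$$
Norms and orthogonality of such functions refer to this inner product. The operator $P$ is self-adjoint, with eigenvalues in $[-1,1]$. Hence
$$\mathcal E(f)\le2\|f\|^2,\qquad \mathcal E(Pf)\le\mathcal E(f),\qquad \|f-Pf\|^2\le2\mathcal E(f). \tag{1}$$

For $S\subseteq V$, write $\operatorname{vol}(S)=\|1_S\|^2$, $\operatorname{cut}(S)=\mathcal E(1_S)$ and $A(S,S)=1_S^{\mathsf T}A1_S$. Define
$$\tau=\operatorname{tr}P^2=\sum_{u,v}\frac{A_{uv}^2}{d_ud_v}.$$
Always $1\le\tau\le\operatorname{rank}A$. For a simple graph, the AM–GM inequality gives $\tau\le\sum_v1/d_v$, with equality if the graph is regular.

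**Definition 2.1.** A *model* with $k$ communities and *overlap* $r$ consists of a matrix $Z\in\mathbb R^{V\times k}$ with at most $r$ nonzero entries per row, and a symmetric matrix $B\in\mathbb R^{k\times k}$. Its weight matrix is $M=DZBZ^{\mathsf T}D$. It is a *set model* if $Z$ has entries in $\{0,1\}$. It is *$\gamma$-accurate* if
$$|f^{\mathsf T}(A-M)f|\le\gamma\,\mathcal E(f)\qquad\text{for all }f.$$

In a set model the communities are subsets of $V$, and
$$M_{uv}=d_ud_v\sum_{C\ni u,\;C'\ni v}B_{CC'}.$$
Accuracy forces $(A-M)\mathbf 1=0$. So the model has the same degrees as the graph, and its Laplacian $D-M$ lies between $(1-\gamma)L$ and $(1+\gamma)L$.

We can now state the main result. All implicit constants are absolute.

**Theorem 2.2.** *Let $A$ be a weighted graph and let $0<\gamma\le1/2$. Each of the following $\gamma$-accurate models can be constructed deterministically in $\operatorname{poly}(n,1/\gamma)$ arithmetic operations.*

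1. *A model with overlap $O(\gamma^{-2})$ and $O(\tau\gamma^{-2})$ communities, in which $Z$ has nonnegative integer entries.*
2. *A set model with overlap $O(\gamma^{-2})$ and $O(\tau\gamma^{-2}\log(1/\gamma))$ communities.*
3. *For any integer $r\ge1$, a set model with overlap $r$ and at most $(\tau/\gamma)^{O(1+1/(\gamma^2r))}$ communities.*

*In each case, the column space $\mathcal Z$ of $Z$ satisfies*
$$\operatorname{dist}(Pf,\mathcal Z)^2\le\gamma^2\mathcal E(f)\qquad\text{for all }f. \tag{2}$$

The theorem also applies to the probability matrix of any mixed-membership model with $k$ communities, since that matrix has $\tau\le k$. Even if every vertex uses all $k$ communities, $O(k/\gamma^2)$ new ones give an accurate description with overlap independent of $k$.

**Theorem 2.3.** *There is a constant $c>0$ such that, for every $0<\gamma\le1/40$, each statement below holds for some family of simple regular graphs with $\tau\to\infty$. Here $k$ is the number of communities in any $\gamma$-accurate model.*

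1. *$k\ge c\tau/\gamma^2$.*
2. *If the overlap is $r$, then $k\ge c\,\tau^{c/(\gamma^2r)}$.*
3. *$\tau\le\sqrt n$, but overlap $1$ forces $k\ge n/2$.*
4. *If $Z$ and $B$ are nonnegative, then $k\ge\tau^{1/(9\gamma)}$.*

For the following consequences we need just one property of an $\varepsilon$-triadic cohort [3]: each of its vertices $v$ has at least $\varepsilon d_v$ neighbors in it.

**Corollary 2.4.** *The models constructed in Theorem 2.2 have the following properties.*

1. *Every set $S$ has $|M(S,S)-A(S,S)|\le\gamma\operatorname{cut}(S)$. If $S$ is the vertex set of an $\varepsilon$-triadic cohort, this is at most $(\gamma/\varepsilon)A(S,S)$.*
2. *Suppose that $P1_S\ge\beta$ on $S$ and $P1_S\le\alpha<\beta$ outside $S$. Then, for some vector $a$, the set $\{v:(Za)_v>(\alpha+\beta)/2\}$ differs from $S$ in volume at most $4\gamma^2\operatorname{cut}(S)/(\beta-\alpha)^2$.*
3. *If the graph is simple and $d$-regular, then $\sum_v|(A^3)_{vv}-(M^3)_{vv}|\le6\gamma nd^2$.*

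In part 3, $(A^3)_{vv}$ is twice the number of triangles at $v$.

### 2.1 Preliminaries

We identify a quadratic form on a Euclidean space with its self-adjoint operator, so that it has a trace. Both lemmas below are proved in Appendix A.1 by deterministic algorithms. The first will choose the seeds.

**Lemma 2.5 (Selection).** *Let $Q=\sum_wQ_w$ be a finite sum of positive semidefinite forms, and let $\eta>0$. There are weights $x_w\ge0$, at most $\lceil8\operatorname{tr}(Q)/\eta\rceil$ of them nonzero, such that*
$$Q/2-\eta I\preceq\sum_wx_wQ_w\preceq2Q+\eta I.$$

The second will choose the memberships. It controls all directions at once without a logarithmic loss, at the price of leaving a few vertices out.

**Lemma 2.6 (Rounding).** *For each vertex $v$ in some set, let $\ell_v$ be a finitely supported random linear functional on a Euclidean space. Suppose that, for some $\sigma>0$,*
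$$\Gamma(g):=\sum_vd_v\operatorname{Var}\ell_v(g)\le\sigma\|g\|^2\qquad\text{for all }g.$$
*Let $r\ge1$ be an integer. After leaving out at most $4\operatorname{tr}(\Gamma)/\sigma$ vertices, one can choose $r$ values from the support of each remaining $\ell_v$, with average $\bar\ell_v$, so that*
$$\sum_{v\text{ remaining}}d_v\bigl(\bar\ell_v(g)-\mathbf E\ell_v(g)\bigr)^2\le\frac{5\sigma}{r}\|g\|^2\qquad\text{for all }g.$$

## 3 The algorithm

We describe an algorithm with error $O(\gamma)$ and rescale $\gamma$ at the end. Put $r=\lceil90/\gamma^2\rceil$.

> **Memberships**$(A,\gamma)$
>
> 1. Choose a weighted set $W$ of seeds (Claim 3.1).
> 2. Let each vertex that is not overloaded with seed weight make $r$ draws among its adjacent seeds (Lemma 3.2).
> 3. Route $d_v$ units of flow from every vertex $v$ to the seeds, with constant congestion (Lemma 3.3).
> 4. Let every vertex make $r$ further draws. In each, it takes one step of the random walk and then follows the flow to a seed (Lemma 3.4).
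> 5. Fix the draws of Steps 2 and 4 using Lemma 2.6. In each of these steps, the vertices that drew a given seed form a community. Each vertex left out by the lemma becomes a singleton community.

The aim is (2), which says that every neighborhood average $Pf$ is nearly a linear function of the memberships. An average over neighbors can be estimated by sampling a few of them. For the number of communities to be small, all vertices must draw from a small common pool, and this is the role of the seeds. Two difficulties remain.

The first is that some vertices see far too much seed weight. We choose the seeds so that these vertices have little effect in operator norm and can skip Step 2. That step then achieves error $O(\gamma)\|f\|$.

The second is that this error is too large when $f$ varies slowly, since $\mathcal E(f)$ can be arbitrarily smaller than $\|f\|^2$. For such functions no vertex can be ignored, including those with no adjacent seed. The flow carries every vertex to a seed at a total cost of $O(\mathcal E(f))$. The communities from Step 2 then correct the remaining error, which gains the factor $\gamma$.

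### 3.1 The main analysis

Let $\mathcal H$ be the space of functions on $V$ modulo those that are constant on each connected component. It is a Euclidean space with squared norm $\mathcal E$. Given weights $x_w\ge0$, define
$$W=\{w:x_w>0\},\qquad c_v=\sum_wP_{vw}x_w,\qquad \Lambda(g)=\sum_{v,w}(1+x_w)A_{vw}\bigl(g(v)-g(w)\bigr)^2 .$$
We call $v$ *overloaded* if $c_v>\gamma^{-2}$.

**Claim 3.1.** *There are weights with $|W|\le49\tau/\gamma^2$ such that, for every $f$,*
$$\tfrac12\|Pf\|^2-\gamma^2\|f\|^2\le\sum_wx_wd_w(Pf)(w)^2\le3\|f\|^2, \tag{3}$$
$$\sum_vd_vc_v(Pf)(v)^2\le3\|f\|^2, \tag{4}$$
$$\Lambda(Pf)\le7\mathcal E(f). \tag{5}$$
*Moreover, the form $f\mapsto\Lambda(Pf)$ has trace at most $7\tau$ on $\mathcal H$.*

*Proof.* For each vertex $w$, consider the forms
$$Q^1_w(f)=d_w(Pf)(w)^2,\qquad Q^2_w(f)=\sum_vA_{vw}(Pf)(v)^2,$$
$$Q^3_w(f)=\sum_vA_{vw}\bigl((Pf)(v)-(Pf)(w)\bigr)^2 .$$
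The first two act on $(\mathbb R^V,\|\cdot\|)$. Each sums over $w$ to $\|Pf\|^2$, which has trace $\tau$. The third acts on $\mathcal H$ and sums to $2\mathcal E(Pf)$. Its trace on $\mathcal H$ is at most $2\tau$, as one sees in an eigenbasis of $P$. Finally, let $Q^4_w$ be the number $\operatorname{tr}Q^3_w$, viewed as a form on $\mathbb R$.

Apply Lemma 2.5 to $Q_w=Q^1_w\oplus Q^2_w\oplus Q^3_w\oplus Q^4_w$ with $\eta=\gamma^2$. The total trace is at most $6\tau$, which bounds $|W|$. The first two blocks give (3) and (4). The third block and (1) give $\sum_wx_wQ_w^3(f)\le5\mathcal E(f)$. The fourth gives $\sum_wx_w\operatorname{tr}Q^3_w\le5\tau$. The remaining statements follow from $\Lambda(Pf)=\sum_w(1+x_w)Q^3_w(f)$. ∎

We first obtain additive error.

**Lemma 3.2.** *Step 2 yields at most $5|W|$ communities, with overlap at most $r$, whose span $\mathcal Z_1$ satisfies $\operatorname{dist}(Pf,\mathcal Z_1)\le3\gamma\|f\|$ for all $f$.*

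*Proof.* Give $\mathbb R^W$ the inner product with weights $\mu_w=x_wd_w$. Define $K:\mathbb R^W\to\mathbb R^V$ by $K_{vw}=P_{vw}x_w$. Its adjoint is $K^*f=(Pf)|_W$, so (3) gives $\|K^*K\|\le3$. The matrix $K^*K$ has nonnegative entries. Therefore
$$b=\sum_{j\ge0}(K^*K/4)^j\mathbf 1$$
is a positive vector satisfying $K^*Kb\le4b$ entrywise, as in the Schur test.

*The draws.* Let $v$ be a vertex that is not overloaded. Whenever $K_{vw}>0$, let $y_{vw}$ be the least element of $\{1,2,4,\dots\}$ that is at least
$$\min\{(Kb)(v)/b(w),\ \gamma^{-2}\}.$$
Then $\sum_wK_{vw}/y_{vw}\le1+\gamma^2c_v\le2$. In one draw, $v$ picks $w$ with probability $K_{vw}/(2y_{vw})$ and sets $\ell_v(g)=2y_{vw}g(w)$. With the remaining probability it sets $\ell_v=0$. Thus $\mathbf E\ell_v(g)=(Kg)(v)$.

Using $d_vK_{vw}=\mu_wP_{wv}$ and $y_{vw}\le1+2(Kb)(v)/b(w)$, we get
$$\sum_vd_v\mathbf E\ell_v(g)^2\le2\sum_w\mu_wg(w)^2\Bigl(1+2\frac{(K^*Kb)(w)}{b(w)}\Bigr)\le18\|g\|^2 .$$
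Apply Lemma 2.6 with $\sigma=18$. The space has dimension $|W|$, so at most $4|W|$ vertices are left out. Let $V_1$ be the set of vertices whose draws are fixed. Let $\widetilde K$ have row $\bar\ell_v$ for $v\in V_1$, and zero rows elsewhere. Then
$$\|1_{V_1}(K-\widetilde K)g\|\le\gamma\|g\|\qquad\text{for all }g. \tag{6}$$
The communities are the columns of the integer matrix $(r/2)\widetilde K$, together with singletons for the vertices left out.

*The error.* Let $f\perp\mathcal Z_1$. It vanishes on the singletons. Write $f=f_1+f_2$, where $f_1$ is supported on $V_1$ and $f_2$ on the overloaded vertices.

The function $f_1$ is orthogonal to the columns of $\widetilde K$. So (6) gives $\|K^*f_1\|\le\gamma\|f_1\|$, and (3) then gives $\|Pf_1\|\le2\gamma\|f_1\|$. By (4), the overloaded rows of $P$ form an operator of norm at most $\sqrt3\gamma$. Taking its adjoint gives $\|Pf_2\|\le\sqrt3\gamma\|f_2\|$.

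Hence $\|Pf\|\le3\gamma\|f\|$ for all $f\perp\mathcal Z_1$. Since $P$ is self-adjoint, this is equivalent to the assertion. ∎

The next lemma sends every vertex to a seed. Routing paths may be long, and applying Cauchy–Schwarz to a whole path would lose a factor of its length. We avoid this loss by showing that the traffic on every edge decays geometrically with the number of steps taken.

**Lemma 3.3.** *For each vertex $v$ there is a random seed $\phi(v)$ in the component of $v$ such that, for every function $g$,*
$$\sum_vd_v\,\mathbf E\bigl(g(v)-g(\phi(v))\bigr)^2\le400\,\Lambda(g).$$

*Proof.* Give each edge $uv$ capacity $A_{uv}$. Add a sink, joined to each $v$ by an edge of capacity $d_vc_v$. For $S\subseteq V$ we have $0\le P1_S\le1$ and
$$\|P1_S\|^2\ge2\langle P1_S,1_S\rangle-\|1_S\|^2=\operatorname{vol}(S)-2\operatorname{cut}(S).$$
So (3) and $\gamma\le1/2$ give
$$\sum_{v\in S}d_vc_v=\sum_wx_wd_w(P1_S)(w)\ge\sum_wx_wd_w(P1_S)(w)^2\ge\tfrac14\operatorname{vol}(S)-\operatorname{cut}(S).$$
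The total capacity leaving $S$ is therefore at least $\operatorname{vol}(S)/4$. By the max-flow min-cut theorem, all vertices $v$ can simultaneously send $d_v$ units to the sink, using at most four times the capacity of each edge.

Fix such a flow. Let $\iota_v$ be the flow entering $v$ from other vertices of $V$, and let $\theta_v$ be the total flow leaving $v$. Then $\iota_v\le4d_v$ and $\theta_v\ge d_v+\iota_v$. Hence $\iota_v\le\frac45\theta_v$.

A particle at $v$ chooses an outgoing edge with probability proportional to its flow. If it chooses the edge to the sink, it instead jumps to seed $w$ with probability $x_wA_{vw}/(d_vc_v)$ and stops. Let $\phi(v)$ be the stopping point of a particle started at $v$.

Start with mass $d_v$ at every vertex $v$. We claim that after $j$ steps the moving mass at $v$ is at most $(4/5)^j\theta_v$. This holds for $j=0$. If it holds for $j$, then in the next step each edge carries at most $(4/5)^j$ times its flow. So $v$ receives moving mass at most $(4/5)^j\iota_v\le(4/5)^{j+1}\theta_v$, proving the claim. In particular, all particles stop almost surely.

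Let $\Delta_j(v)$ be the change in $g$ during step $j+1$ of the particle started at $v$, or zero if it has already stopped. The bound on the mass carried by each edge gives
$$\sum_vd_v\mathbf E\Delta_j(v)^2\le4(4/5)^j\Lambda(g).$$
The lemma follows from Minkowski's inequality, since $\sum_{j\ge0}2(4/5)^{j/2}<20$. ∎

We now combine the two constructions.

**Lemma 3.4.** *Step 4 yields at most $|W|+4\tau$ communities, with overlap at most $r$, whose span $\mathcal Z_2$ satisfies*
$$\operatorname{dist}(Pf,\mathcal Z_1+\mathcal Z_2)\le O(\gamma)\sqrt{\mathcal E(f)}\qquad\text{for all }f.$$

*Proof.* Write $g=Pf$ and $(Tg)(v)=\mathbf Eg(\phi(v))$. In one draw, $v$ picks $u$ with probability $P_{vu}$ and then picks the seed $\phi(u)$. Set
$$\ell_v(f)=g(\phi(u))-g(v).$$
This is a functional on $\mathcal H$, because $\phi(u)$ lies in the component of $v$. Its mean is $(PTg)(v)-g(v)$. By Lemma 3.3,
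$$\sum_vd_v\mathbf E\ell_v(f)^2\le2\sum_{u,v}A_{uv}\bigl(g(u)-g(v)\bigr)^2+2\sum_ud_u\mathbf E\bigl(g(\phi(u))-g(u)\bigr)^2\le802\,\Lambda(Pf).$$

By Claim 3.1, Lemma 2.6 applies with $\sigma=7\cdot802$ and leaves out at most $4\tau$ vertices. These become singletons. For every other vertex $v$, let $z_w(v)$ be the number of its draws that ended at $w$. Put $z_w=0$ on the singletons. The functions $z_w$ are the remaining communities.

At a vertex whose draws are fixed,
$$\frac1r\sum_wg(w)z_w(v)-(PTg)(v)=\bar\ell_v(f)-\mathbf E\ell_v(f).$$
The singletons let us match $PTg$ exactly at the other vertices. Therefore
$$\operatorname{dist}(PTg,\mathcal Z_2)^2\le\frac{5\sigma}r\,\mathcal E(f)=O(\gamma^2)\,\mathcal E(f).$$

Now write $Pf=PTg+Pe$, where $e=(f-Pf)+(g-Tg)$. By (1), the first part of $e$ has squared norm at most $2\mathcal E(f)$. By Jensen's inequality, Lemma 3.3 and (5), the second has squared norm at most $2800\,\mathcal E(f)$. Lemma 3.2 gives
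$$\operatorname{dist}(Pe,\mathcal Z_1)\le3\gamma\|e\|=O(\gamma)\sqrt{\mathcal E(f)}.$$
Adding the two distances completes the proof. ∎

### 3.2 Wrapping up

*Proof of Theorem 2.2.* Run the algorithm with $\gamma$ divided by a large constant. Lemmas 3.2 and 3.4 give a matrix $Z$ with the overlap and number of columns required in part 1, and with
$$\operatorname{dist}(Pf,\mathcal Z)\le\frac\gamma{20}\sqrt{\mathcal E(f)}\qquad\text{for all }f. \tag{7}$$

We show that (7) implies accuracy. Let $\Pi$ be the orthogonal projection onto $\mathcal Z$, and set
$$B=(Z^{\mathsf T}DZ)^{+}\,Z^{\mathsf T}AZ\,(Z^{\mathsf T}DZ)^{+},$$
where $+$ denotes the pseudoinverse. Then $M=D\Pi P\Pi$. Put $f'=f-\Pi f$. By (7) and (1),
$$\|f'\|\le\operatorname{dist}(Pf,\mathcal Z)+\|f-Pf\|\le3\sqrt{\mathcal E(f)}.$$
Furthermore,
$$f^{\mathsf T}(A-M)f=\langle f,Pf\rangle-\langle\Pi f,P\Pi f\rangle=2\langle f',Pf\rangle-\langle f',Pf'\rangle .$$
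Since $f'\perp\mathcal Z$, we can apply (7) to both terms. This gives
$$|f^{\mathsf T}(A-M)f|\le\frac\gamma{20}\Bigl(2\|f'\|\sqrt{\mathcal E(f)}+\sqrt2\,\|f'\|^2\Bigr)\le\gamma\,\mathcal E(f),$$
which proves part 1. Note that (7) persists when $\mathcal Z$ is enlarged.

For part 2, the entries of $Z$ are integers of size $O(\gamma^{-4})$. Replace each column by its $O(\log(1/\gamma))$ binary digit columns. This can only enlarge $\mathcal Z$. Each draw adds a power of two to at most one entry, so the number of nonzero digits in a row is at most the number of draws plus the number of singletons. The overlap remains $O(\gamma^{-2})$.

For part 3, let $r$ now be the prescribed overlap. Start from the set model of part 2, with $k_0$ communities and overlap $r_0$. Split the memberships of each vertex into at most $r$ groups of size at most $s=\lceil r_0/r\rceil$. For each group that occurs, create a community consisting of the vertices that use it. There are at most $(k_0+1)^s$ new communities. Every old indicator is a sum of new ones, so (7) still holds.

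The construction uses the algorithms of Lemmas 2.5 and 2.6, one maximum flow, and linear algebra to compute $b$, the laws of $\phi(v)$, and $B$. ∎

The matrix $B$ has a short description. The Laplacian form of the model is $\|f-\Pi f\|^2+\mathcal E(\Pi f)$. On $\mathcal Z$, which has dimension at most $k$, the form $\mathcal E$ is approximated within $1\pm\gamma$ by $O(k/\gamma^2)$ reweighted edges [4]. These edges, the degrees and $Z$ determine an $O(\gamma)$-accurate model.

*Proof of Corollary 2.4.* For part 1, take $f=1_S$. For a cohort, $\operatorname{cut}(S)\le\operatorname{vol}(S)\le A(S,S)/\varepsilon$.

For part 2, choose $Za=\Pi P1_S$. At every misclassified vertex, $Za$ differs from $P1_S$ by at least $(\beta-\alpha)/2$. Now apply (2).

For part 3, regularity gives $M=\Pi A\Pi$. Hence $\|M\|_F^2\le\|A\|_F^2=nd$, and accuracy gives $\|A-M\|\le2\gamma d$. Each term on the right of
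$$A^3-M^3=(A-M)A^2+M(A-M)A+M^2(A-M)$$
has nuclear norm at most $2\gamma nd^2$. The nuclear norm bounds the sum of the absolute values of the diagonal entries. ∎

Independent sampling can replace both barrier arguments. It increases the number of communities, but changes the overlap only by a constant factor. The proof is in Appendix A.2.

**Theorem 3.5.** *Consider a simple graph with $m$ edges and no isolated vertices, and let $0<\gamma\le1/2$. A randomized algorithm runs in time $(m+n/\gamma^2)\log^{O(1)}n$ and, with probability at least $2/3$, outputs the matrix $Z$ of a $\gamma$-accurate model with overlap $O(\gamma^{-2})$ and $O(\tau\gamma^{-2}\log^2n)$ communities. The matrix $B$ is specified implicitly by the formula above.*

## 4 Optimality

We prove the four parts of Theorem 2.3. The graphs are $d$-regular, so $\tau=n/d$, and a $\gamma$-accurate model has $\|A-M\|\le2\gamma d$. Vector norms in this section are the usual Euclidean ones.

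**The number of communities.** Let $q$ be the largest power of $5$ that is at most $1/(16\gamma^2)$. The Paley graph on $q$ vertices has degree $(q-1)/2$, and its other eigenvalues are $(-1\pm\sqrt q)/2$. So all $q$ eigenvalues of its random walk matrix have absolute value at least $1/(\sqrt q+1)>2\gamma$.

Take $t$ disjoint copies, and blow up all vertices into independent sets of any common size. Then $\tau\le3t$, and $A$ has $tq$ eigenvalues of absolute value greater than $2\gamma d$. Hence $k\ge\operatorname{rank}M\ge tq=\Omega(\tau/\gamma^2)$.

**The overlap.** Let $s=\lfloor1/(800\gamma^2)\rfloor\ge2$. Let $q\ge32$ be a multiple of $s$, and put $d=q^{s-1}$. We build a bipartite graph with $[q]^s$ as one side. The other side has a class of $d/s$ vertices for each pair $(i,a)\in[s]\times[q]$. Join $x\in[q]^s$ to all vertices in the classes $(i,x_i)$. The graph is $d$-regular, and $\tau=2q$.

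Let $\Phi$ have as its $sq$ columns the class indicators, normalized to unit length. For $x\in[q]^s$, let $a_x$ and $m_x$ be the rows indexed by $x$ of $A\Phi/\sqrt d$ and $M\Phi/\sqrt d$. Then $a_x=s^{-1/2}\sum_ie_{i,x_i}$, and
$$\sum_x\|a_x-m_x\|^2\le\frac{(2\gamma d)^2sq}{d}\le\frac{q^s}{200}.$$
So at least half of the words $x$ satisfy $\|a_x-m_x\|\le0.1$. Call these words *good*.

Each $m_x$ is a linear combination of at most $r$ out of $k$ fixed vectors. It therefore lies in one of $k^r$ subspaces of dimension at most $r$. In each subspace, the ball of radius $1.1$ can be covered by $23^r$ balls of radius $0.1$.

If $x$ and $y$ are good and $m_x,m_y$ lie in the same small ball, then $\|a_x-a_y\|\le0.4$. So $x$ and $y$ differ in at most $0.08s$ coordinates. One ball thus accounts for at most $2^sq^{0.08s}$ good words, and
$$(23k)^r\,2^sq^{0.08s}\ge q^s/2.$$
Since $q\ge32$, this gives $k\ge q^{s/(2r)}/23$, as required.

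**Disjoint communities.** Take the rook's graph on $[q]^2$ with $q$ large. Here $d=2(q-1)$ and $\tau\le q=\sqrt n$. Let the columns of $\Phi$ be the $0/1$ indicators of the $2q$ rows and columns of the board. Row $x$ of $A\Phi$ is
$$(q-2)(e_{1,x_1}+e_{2,x_2})+\mathbf 1 .$$
It has norm $(\sqrt2+o(1))q$, and distinct rows make an angle between $60^\circ-o(1)$ and $90^\circ$.

We have $\|(A-M)\Phi\|_F^2\le32\gamma^2q^4$. So at least half of the rows of $A\Phi$ are within distance $q/5$ of the corresponding row of $M\Phi$. With overlap $1$, the rows of $M\Phi$ lie on $k$ lines through the origin. Each of those rows of $A\Phi$ is within $9^\circ$ of its line, so no line serves two of them. Hence $k\ge n/2$.

**Nonnegative models.** Let the vertex set be $\{-1,1\}^s$ with $s$ large. Join two vertices if their inner product equals $\rho s$, where $\rho s$ is the least integer that is at least $2\gamma s$ and has the parity of $s$. The entropy estimate for binomial coefficients gives $\tau\le(s+1)e^{\rho^2s}$, and $\tau\to\infty$.

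Suppose that $Z$ and $B$ are nonnegative. Then $M/(nd)$ is the law of a pair $(X,Y)$ with uniform marginals, and it is a mixture of at most $k$ product distributions. Let $J$ be the index of the mixture component. Accuracy, applied to the $i$th coordinate function, gives $\mathbf EX_iY_i\ge\rho-\gamma\ge\gamma$. Conditional independence and Pinsker's inequality [7] give
$$\mathbf EX_iY_i\le\tfrac12\mathbf E\bigl[\mathbf E(X_i\mid J)^2+\mathbf E(Y_i\mid J)^2\bigr]\le I(X_i;J)+I(Y_i;J),$$
where $I$ is mutual information in nats.

The coordinates of $X$ are independent, so $\sum_iI(X_i;J)\le\ln k$. The same holds for $Y$. Therefore $\ln k\ge\gamma s/2$. Since $\ln\tau\le(4\gamma^2+o(1))s$, we get $k\ge\tau^{1/(9\gamma)}$ for large $s$. ∎

## A Appendix

### A.1 Proofs from §2.1

*Proof of Lemma 2.5.* Discard the forms that are zero. We maintain a number $t\ge0$ and a nonnegative combination $X$ of the $Q_w$ such that
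$$H_+=I+2tQ-X\succ0,\qquad H_-=I-\tfrac t2Q+X\succ0,$$
$$\Psi:=\operatorname{tr}Q(H_+^{-1}+H_-^{-1})\le2\operatorname{tr}Q .$$
Initially $t=0$ and $X=0$.

Put $\psi_w=\operatorname{tr}Q_w(H_+^{-1}+H_-^{-1})$. Let $\Delta=Q_w/(4\psi_w)$ with probability $\psi_w/\Psi$, so that $\mathbf E\Delta=Q/(4\Psi)$. Add $\Delta$ to $X$, and add $1/(4\Psi)$ to $t$.

Let $H$ be either $H_+$ or $H_-$, and put $\delta=H^{-1/2}\Delta H^{-1/2}$. Then $\delta$ is positive semidefinite with trace at most $1/4$. The new value of $H$ is $H^{1/2}(I+Y)H^{1/2}$, where $Y=2\mathbf E\delta-\delta$ or $Y=\delta-\frac12\mathbf E\delta$, respectively. In both cases,
$$Y\succeq-\tfrac14I,\qquad \mathbf EY\succeq\tfrac12\mathbf E\delta,\qquad \mathbf E[Y^2]\preceq\mathbf E[\delta^2]\preceq\tfrac14\mathbf E\delta .$$
So $H$ stays positive definite, and
$$\mathbf E(I+Y)^{-1}\preceq\mathbf E[I-Y+2Y^2]\preceq I.$$
Thus some choice of $w$ does not increase $\Psi$, and we make that choice. After at most $\lceil8\operatorname{tr}(Q)/\eta\rceil$ steps we have $t\ge1/\eta$. The coefficients of $X/t$ are the required weights. ∎

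*Proof of Lemma 2.6.* Identify functionals with vectors. Let $\bar\ell_v$ be the average of $r$ independent copies of $\ell_v$, and put
$$\xi_v=\sqrt{rd_v/\sigma}\,(\bar\ell_v-\mathbf E\ell_v),\qquad G_v=\mathbf E\,\xi_v\xi_v^{\mathsf T},\qquad G=\sum_vG_v=\Gamma/\sigma\preceq I.$$
We fix the vectors $\xi_v$ one at a time, maintaining
$$H=I+\sum_{v\text{ fixed}}(4G_v-\xi_v\xi_v^{\mathsf T})\succ0,\qquad \operatorname{tr}GH^{-1}\le\operatorname{tr}G .$$

Suppose that more than $4\operatorname{tr}G$ vertices are unfixed. Then one of them satisfies $\operatorname{tr}G_vH^{-1}\le1/4$. Put $H'=H+4G_v$ and $J=H'^{-1}GH'^{-1}$. Convexity of $H\mapsto\operatorname{tr}GH^{-1}$ gives
$$\operatorname{tr}GH^{-1}\ge\operatorname{tr}GH'^{-1}+4\operatorname{tr}JG_v .$$

Divide each of $\xi_v^{\mathsf T}H'^{-1}\xi_v$ and $\xi_v^{\mathsf T}J\xi_v$ by its mean and add the results, omitting a term whose mean is zero. The sum has mean at most $2$. By fixing the $r$ draws successively with conditional expectations, we find a value $\xi$ of $\xi_v$ with
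$$\xi^{\mathsf T}H'^{-1}\xi\le2\operatorname{tr}G_vH'^{-1}\le\tfrac12,\qquad \xi^{\mathsf T}J\xi\le2\operatorname{tr}JG_v .$$
Then $H'-\xi\xi^{\mathsf T}\succ0$, and the Sherman–Morrison formula gives
$$\operatorname{tr}G(H'-\xi\xi^{\mathsf T})^{-1}=\operatorname{tr}GH'^{-1}+\frac{\xi^{\mathsf T}J\xi}{1-\xi^{\mathsf T}H'^{-1}\xi}\le\operatorname{tr}GH^{-1}.$$
Both invariants are preserved. At the end, at most $4\operatorname{tr}G$ vertices are unfixed, and $\sum_{v\text{ fixed}}\xi_v\xi_v^{\mathsf T}\preceq I+4G\preceq5I$. ∎

### A.2 Runtime Analysis

We prove Theorem 3.5. Assume $\gamma\ge1/n$, since otherwise singleton communities suffice. We write $\widetilde O$ to hide powers of $\log n$, and use three known results.

- *Matrix Chernoff* [21]. Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\rho$. If $\mathbf EX\preceq I$, then $\Pr[\|X\|\ge u]\le N(e^{u-1}/u^u)^{1/\rho}$ for $u\ge1$. If $\mathbf EX=I$, then $\Pr[\lambda_{\min}(X)\le1/2]\le Ne^{-1/(8\rho)}$.

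- *Norm estimation* [20]. In time $\widetilde O(m)$ one can compute a random matrix with $O(\log n)$ rows that estimates $y^{\mathsf T}L^+y$ by the squared length of the image of $y$. For polynomially many fixed vectors $y$ of polynomial size, the estimates are correct with high probability, up to a factor $2$ and an inverse-polynomial additive error.

- *Routing* [18]. In an undirected graph with polynomially bounded capacity ratios, a given demand can be routed with at most twice the optimal congestion, with high probability, in time $\widetilde O(m)$.

*Seeds.* The traces
$$\operatorname{tr}Q^1_w=\sum_v\frac{A_{vw}}{d_vd_w},\qquad \operatorname{tr}Q^2_w=\sum_v\frac{A_{vw}}{d_v}\operatorname{tr}Q^1_v$$
are computed in time $O(m)$. Also $\operatorname{tr}Q^3_w=\sum_vA_{vw}\,y_{vw}^{\mathsf T}L^+y_{vw}$, where here $y_{vw}=P^{\mathsf T}(e_v-e_w)$. Multiplying the norm estimation matrix by $P^{\mathsf T}$ gives upper estimates for all these traces in time $\widetilde O(m)$. We use the estimates as the numbers $Q^4_w$. This yields numbers $t_w\ge\max(\operatorname{tr}Q_w,1/n)$ with $\sum_wt_w=O(\tau)$.

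Keep $w$ independently with probability $p_w=\min(1,Ct_w\gamma^{-2}\log n)$, and give it weight $x_w=1/p_w$ if kept. Apply matrix Chernoff to $\sum_wx_wQ_w+\gamma^2I$, conjugated by $(Q+\gamma^2I)^{-1/2}$, after splitting its deterministic terms into small pieces. This gives the inequalities of Lemma 2.5 with $|W|=O(\tau\gamma^{-2}\log n)$. So (3)–(5) hold, and the trace in Claim 3.1 is $O(\tau)$. Every seed has $1\le x_w\le n$.

*The vector $b$.* Truncate its series after $j_0$ terms. Then
$$K^*Kb=4\bigl(b-\mathbf 1+(K^*K/4)^{j_0}\mathbf 1\bigr).$$
Since $\|K^*K/4\|\le3/4$ and $1\le\mu_w\le n^2$, some $j_0=O(\log n)$ makes this at most $4b$.

*The flow.* Approximate routing gives congestion at most $8$. This replaces $4/5$ by $8/9$ in Lemma 3.3 and changes only constants. By the geometric decay, a particle stops within $O(\log n)$ steps except with inverse-polynomial probability. All draws therefore take time $\widetilde O(m+nr)$.

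*Rounding.* Make all draws independently, and leave out $v$ if an estimate of $\|\xi_v\|^2$ exceeds $1/\log n$. In Step 2 these norms can be computed directly. In Step 4 we use a fresh norm estimation matrix. The projected means $\mathbf E\ell_v$ are found to inverse-polynomial accuracy by $O(\log n)$ iterations of the particle's transition matrix.

The retained vectors satisfy $\|\xi_v\|^2\le C'/\log n$ for a constant $C'$. Apply matrix Chernoff to the independent matrices
$$\xi_v\xi_v^{\mathsf T}\cdot1\bigl[\|\xi_v\|^2\le C'/\log n\bigr].$$
Their sum has norm $O(1)$ with high probability. This is the error bound of Lemma 2.6 with a different constant.

By Markov's inequality, the expected number of vertices left out is $O(\log n)\operatorname{tr}(\Gamma)/\sigma$. This is $O(|W|\log n)$ in Step 2 and $O(\tau\log n)$ in Step 4. So, with probability at least $2/3$, all the estimates hold and there are $O(\tau\gamma^{-2}\log^2n)$ communities. The rest of the proof of Theorem 2.2(1) applies unchanged. ∎
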